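# Dimension-Free Cramér–Rao Efficiency and Minimax Estimation of Stabilizer Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the stabilizer purities $A_\alpha(\rho)=2^{-m}\sum_P|\mathrm{Tr}[\rho P]|^{2\alpha}$ of an unknown $m$-qubit state from $n$ copies. For even $\alpha$, every unbiased estimator needs exponentially many copies. We prove that the quantum Cramér–Rao bound is nevertheless attained uniformly in the number of qubits. For every fixed real $\alpha\ge2$, a slightly biased, state-independent quantum U-statistic has mean squared error $\mathrm{Var}_\rho(\nabla A_\alpha)/n+O(1/(n\log n))$, uniformly over all $m$ and all pure or mixed states. In the local minimax sense no estimator improves the leading term, even with copies of the complex conjugate state. For integer $\alpha\ge2$, the minimax risk over all system sizes is therefore asymptotic to $\alpha(1-\frac1{4\alpha})^{4\alpha-1}/n$. Two-copy Bell measurements already give the rate $1/n$. These estimators are not shown to be time-efficient, but a different one, using polynomially more Bell samples, runs in polynomial time for every fixed $\alpha>1$. Finally, we show that the von Neumann stabilizer entropy takes $\Theta(2^m/m)$ copies at any sufficiently small fixed accuracy.

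## I. Introduction

Many properties of a quantum state can be measured with far fewer copies than tomography requires. For a polynomial functional $f$, Dasgupta, Warsi and Chatterjee [1] showed that the quantum U-statistic of Guţă and Butucea [2] is the only unbiased permutation-invariant observable, and that its variance is

$$\frac1n\mathrm{Var}_\rho\big(\nabla f(\rho)\big)+O(n^{-2}).\tag{1}$$

The first term is the quantum Cramér–Rao bound. The remainder depends on the kernel, and for a many-qubit system it can be exponentially large. By uniqueness, no other unbiased estimator avoids it. Does the Cramér–Rao bound still describe the attainable precision when $n$ is far below the dimension?

We answer this question for the stabilizer purities and Rényi entropies of Leone, Oliviero and Hamma [3],

$$A_\alpha(\rho)=\frac1{2^m}\sum_P|\mathrm{Tr}[\rho P]|^{2\alpha},\qquad M_\alpha(\rho)=\frac{\log A_\alpha(\rho)}{1-\alpha},$$

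where $P$ runs over the $4^m$ Pauli strings. On pure states these quantify magic, and $M_\alpha$ is a monotone for integer $\alpha\ge2$ [4]. We use the same formulas for mixed states.

The most widely used order, $\alpha=2$, is one where the remainder in (1) is exponentially large. Haug, Lee and Kim [5] estimate odd integer orders to accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ copies. For even orders they need the conjugate state $\bar\rho$, and they ask for an efficient protocol without it. Bittel and Leone [6] prove an exponential lower bound for unbiased estimators acting on boundedly many copies at a time. Arunachalam and Dutt [7] identify $A_2$, for pure states, with the eighth power of a Gowers norm. Without the conjugate they estimate a proxy lying between $A_2^2$ and $A_2$.

The best earlier bound that we know for $A_2$ itself comes from estimating all squared Pauli expectations [8] and summing over the large ones. This takes $O(m\varepsilon^{-2})$ copies and time exponential in $m$.

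### A. Cramér–Rao Efficiency Uniformly in the Dimension

Our main result, Theorem 1, gives for every real $\alpha\ge2$ a state-independent observable whose outcome $\hat A$ satisfies

$$\left|\,\mathbb E_\rho\big(\hat A-A_\alpha(\rho)\big)^2-\frac1n\mathrm{Var}_\rho\big(\nabla A_\alpha(\rho)\big)\right|\le\frac{C_\alpha}{n\log n}$$

for all $m$, all $\rho$ and all $n\ge2$. The same holds for $2^{-m}\sum_Pg(\mathrm{Tr}[\rho P]^2)$ whenever $g(0)=0$ and $g'$ is Lipschitz.

The observable is a quantum U-statistic of order about $\sqrt{n\log n}$, even when the target has degree four. It is built from kernels of odd Rényi order only. Its variance is controlled by an inequality that decouples the $4^m$ noncommuting Pauli observables.

### B. The Exact Minimax Risk

Theorem 2 is a matching local minimax bound. It is also uniform in $m$, and it allows conjugate copies. Conjugate copies thus give an exponential advantage to unbiased estimators of even order, but do not even change the leading constant for general estimators. Corollary 1 evaluates the worst case for integer orders. For $\alpha=2$, the minimax mean squared error over all system sizes is

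$$\frac{2(7/8)^7+o(1)}{n}.$$

### C. Bell Samples and Polynomial Time

For $\alpha\ge2$, Theorem 3 obtains the optimal order $O(\varepsilon^{-2})$ from Bell measurements on pairs of copies. Its post-processing is not shown to be efficient. Theorem 4 gives an efficient alternative, which inverts the commutation matrix of a set of Bell difference samples. It uses $O(\varepsilon^{-6})$ copies for $A_2$, and $\mathrm{poly}(1/\varepsilon)$ copies for every fixed $\alpha>1$, in time $m\cdot\mathrm{poly}(1/\varepsilon)$. This answers the question of [5].

### D. The von Neumann Stabilizer Entropy

Independence of the dimension ends at $\alpha=1$. Theorem 5 shows that $\Theta(2^m/m)$ copies are necessary and sufficient there, at any sufficiently small fixed accuracy. For $1<\alpha<2$ we obtain dimension-free upper bounds, but we do not determine the optimal rate.

Section II sets up the kernels and computes the cost of unbiasedness. Section III proves efficiency and its converse. Section IV treats Bell samples, and Section V treats the von Neumann entropy. Two technical proofs are in the Appendices.

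## II. Pauli-Spectral Functionals and Their Quantum U-Statistics

### A. Notation and Setup

Logarithms are natural, and $C$ denotes constants that depend at most on the exponent $\alpha$ or $\beta$. An estimator is a POVM on $n$ copies with real outcomes.

Let $d=2^m$. Label the Pauli strings $P_a$ by $a\in\mathbb F_2^{2m}$, so that $P_aP_b$ equals $P_{a+b}$ up to a phase. Define signs by $P_aP_b=\chi(a,b)P_bP_a$ and $P_a^T=s(a)P_a$. For a real function $h$ of $a$, write

$$\int h:=\frac1d\sum_ah(a),\qquad\|h\|^2:=\int h^2 .$$

This measure has total mass $d$. Put $x(a):=\mathrm{Tr}[\rho P_a]$ and $y:=x^2$. Then

$$\Big\|\int hP\Big\|_{\mathrm{HS}}=\|h\|,\qquad\rho=\int xP,\qquad0\le y\le1,\qquad\int y=\mathrm{Tr}[\rho^2]\le1.\tag{2}$$

The Fourier transform $\hat h(b):=\int\chi(\cdot,b)\,h$ is an orthogonal involution. It interchanges products with convolutions $(h*k)(b):=\int h\,k(\cdot+b)$. If a state $\sigma$ has Pauli coefficients $x'$, then

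$$\widehat{xx'}(b)=\mathrm{Tr}[\rho P_b\sigma P_b]\in[0,1].\tag{3}$$

**Definition 1 (Pauli-Spectral Functionals).** For $0<\beta\le1$, let $\mathcal G_\beta$ consist of the functions $g\in C^1[0,1]$ with $g(0)=0$, $|g'|\le1$ and $|g'(t)-g'(u)|\le|t-u|^\beta$. Set $F_g(\rho):=\int g(y)$.

For $\alpha>1$, the purity $A_\alpha$ is a constant multiple of such a functional, with $\beta=\min(1,\alpha-1)$. The gradient and the single-copy Cramér–Rao bound are

$$\nabla F_g(\rho)=\int2x\,g'(y)P,\qquad V_g(\rho):=\mathrm{Var}_\rho\big(\nabla F_g(\rho)\big).$$

By (2), $\|\nabla F_g\|_{\mathrm{HS}}\le2$ and $V_g\le4$.

### B. Parity and Decoupling

The kernel of $\int x^k$ is $\Omega_k:=\int P^{\otimes k}$. The next fact is well known [5], [9].

**Lemma 1 (Parity).** If $k\equiv2\pmod4$, then $\Omega_k^2=\mathbb I$. If $k\equiv0\pmod4$, then $\Omega_k^2=d\,\Omega_k$, and in particular $\Omega_k\ge0$.

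*Proof.* The operator $\Omega_k$ is the $m$-fold tensor power of $\frac12(\mathbb I+X^{\otimes k}+Z^{\otimes k}+i^kX^{\otimes k}Z^{\otimes k})$. For even $k$, the involutions $X^{\otimes k}$ and $Z^{\otimes k}$ commute. The eigenvalues of each factor therefore lie in $\{\pm1\}$ if $i^k=-1$, and in $\{0,2\}$ if $i^k=1$. ∎

For an operator $B$ on $j$ copies, let $\|B\|_\rho^2:=\mathrm{Tr}[\rho^{\otimes j}B^\dagger B]$.

**Lemma 2 (Decoupling).** For every state $\rho$, real $h$ and $j\ge1$,
$$\Big\|\int hP^{\otimes j}\Big\|_\rho\le\|h\|.$$

*Proof.* For $j=1$, use $\rho\le\mathbb I$ and (2). For $j\ge2$, we have $|\mathrm{Tr}[\rho P_aP_b]|^j\le y(a+b)$. Since $2|h(a)h(b)|\le h(a)^2+h(b)^2$, the squared norm is at most
$$\iint|h(a)h(b)|\,y(a+b)\le\|h\|^2\int y\le\|h\|^2.\qquad∎$$

Let $U_n(\Omega_k)$ be the average of $\Omega_k$ over all $k$-subsets of the $n$ copies. For a real polynomial $q(t)=\sum_{k\le n}q_kt^k$, define the quantum U-statistic
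$$T_q:=\sum_kq_kU_n(\Omega_k).$$
Its expectation is $\int q(x)$. Write $(n)_j:=n!/(n-j)!$. The Hoeffding decomposition of [2] takes the following form.

**Lemma 3 (Variance Formula).** With $H_j(q):=\int q^{(j)}(x)\,(P-x\mathbb I)^{\otimes j}$, we have

$$\mathrm{Var}_{\rho^{\otimes n}}(T_q)=\sum_{j=1}^n\frac{\|H_j(q)\|_\rho^2}{j!\,(n)_j},\qquad\|H_j(q)\|_\rho\le\Big\|\int q^{(j)}(x)P^{\otimes j}\Big\|_\rho.\tag{4}$$

*Proof.* Substitute $P=x\mathbb I+(P-x\mathbb I)$ in every tensor factor. This gives
$$T_q=\int q(x)\,\mathbb I+\sum_{j\ge1}\frac1{(n)_j}\sum_{|\Lambda|=j}H_j(q)_\Lambda ,$$
where the subscript indicates the copies acted on. Every factor in $H_j(q)$ is centred, so terms with distinct $\Lambda$ are orthogonal. This proves the equality. Centring is an orthogonal projection for $\|\cdot\|_\rho$, and so is its $j$th tensor power. This proves the inequality. ∎

### C. The Cost of Unbiasedness

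The following is a version of [6, Lemma 1] that allows joint measurements on any number of copies.

**Proposition 1 (Unbiased Estimation at Even Order).** Let $\alpha\ge2$ be even and $n\ge2\alpha$. Every estimator of $A_\alpha$ that is unbiased on pure states has variance at least $(d-1)/\binom n{2\alpha}$ at $|0^m\rangle$. The Cramér–Rao bound at this state is zero.

*Proof.* Put $k=2\alpha$, and compress the POVM to the symmetric subspace. An operator on that subspace is determined by its expectations in the vectors $\psi^{\otimes n}$. Hence the first-moment operator of the POVM is the restriction of $U_n(\Omega_k)$. The variance of a POVM is at least that of its first-moment operator.

Apply (4) with $q(t)=t^k$ at $|0^m\rangle$. For $j<k$, the function $q^{(j)}(x)$ vanishes off the $Z$-strings. On the $Z$-strings, $P-x\mathbb I$ annihilates the state. So only $j=k$ contributes, and the variance is $\mathrm{Var}(\Omega_k)/\binom nk$. Lemma 1 gives $\mathrm{Var}(\Omega_k)=d-1$. The vanishing of the term $j=1$ is the last claim. ∎

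## III. Dimension-Free Cramér–Rao Efficiency

### A. Approximation by Odd Polynomials

By Lemma 1, the kernel of $\int y^k$ is bounded when $k$ is odd. We therefore approximate $g$ by an odd polynomial. Its coefficients can be exponentially large, so the variance has to be bounded through its derivatives. We write $\|h\|_I$ for the supremum norm on an interval $I$.

**Lemma 4 (Derivative Estimates).** Let $h$ be a real polynomial of degree at most $K\ge1$ with $\|h\|_{[-2,2]}\le1$, and let $q(t)=h(t^2)$. For $j\ge1$ and $|t|\le1$:

(a) $|h^{(j)}(t)|\le(4K)^j$;

(b) $|q^{(j)}(0)|\le(16K)^j$ and $|q^{(j)}(t)-q^{(j)}(0)|\le(j+1)(16K)^j|t|$.

*Proof.* See Appendix A. ∎

**Lemma 5 (Hoeffding Projections of Odd Polynomials).** If the polynomial $h$ in Lemma 4 is odd, then $\|H_j(q)\|_\rho\le(48K)^j$ for all $j\ge1$, all $m$ and all $\rho$.

*Proof.* Split the operator in (4) as
$$\int q^{(j)}(x)P^{\otimes j}=q^{(j)}(0)\,\Omega_j+\int\big(q^{(j)}(x)-q^{(j)}(0)\big)P^{\otimes j}.$$
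Since $h$ is odd, $q^{(j)}(0)=0$ unless $j\equiv2\pmod4$, and in that case $\Omega_j$ is unitary. The first term thus has norm at most $(16K)^j$. By Lemmas 2 and 4, the second has norm at most $(j+1)(16K)^j\|x\|$. Finally, $\|x\|\le1$ and $j+2\le3^j$. ∎

**Lemma 6 (Dyadic Approximation).** For $g\in\mathcal G_\beta$ there are odd polynomials $h_0,h_1,\dots$ with
$$\deg h_\ell\le2^\ell,\qquad\|h_\ell\|_{[-2,2]}\le C2^{-\ell(1+\beta)},$$
such that, for $K=2^L$ and $r=\sum_{\ell\le L}h_\ell$,

$$|g'(t)-r'(t)|\le CK^{-\beta},\qquad|g(t)-r(t)|\le CK^{-\beta}t\qquad(0\le t\le1).\tag{5}$$

*Proof.* Extend $g$ to a $C^1$ odd function on $[-2,2]$ that is affine on $[1,2]$. Its derivative is still $\beta$-Hölder. Jackson's theorem [10] gives polynomials $r_\ell$ of degree at most $2^\ell$ with $\|g-r_\ell\|_{[-2,2]}\le C2^{-\ell(1+\beta)}$. Taking odd parts does not increase the error.

Set $h_0=r_0$ and $h_\ell=r_\ell-r_{\ell-1}$. By Lemma 4(a), $\|h_\ell'\|_{[-1,1]}\le C2^{-\ell\beta}$. Summing over $\ell>L$ gives the first bound in (5). Integrating from $0$ gives the second. ∎

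### B. Uniform Efficiency

Let $K=2^L$ be the largest power of two with

$$K^2\le\frac{n\log n}{2e\cdot48^2}.\tag{6}$$

For $n$ above an absolute constant, $K$ exists, $2K\le n$, and $K^2$ is of order $n\log n$. For the finitely many smaller $n$ we output $0$ and enlarge $C$. Since $(n)_j\ge(n/e)^j$, we have $\sum_{j\le n}B^{2j}/(j!(n)_j)\le\exp(eB^2/n)$. Hence

$$\sum_{j=1}^n\frac{(48K)^{2j}}{j!\,(n)_j}\le n^{1/2},\qquad\sum_{j=1}^n\frac{(4K)^{2j}}{j!\,(n)_j}\le n^{1/4}.\tag{7}$$

**Theorem 1 (Dimension-Free Efficiency).** Let $g\in\mathcal G_\beta$ and $n\ge2$. Take $r$ from Lemma 6, put $q(t)=r(t^2)$, and let $\hat F$ be the outcome of measuring $T_q$. Then, for every $m$ and every $m$-qubit state $\rho$,

$$\left|\,\mathbb E_\rho\big(\hat F-F_g(\rho)\big)^2-\frac{V_g(\rho)}n\right|\le\frac{C}{(n\log n)^\beta}.$$

For $\beta=1$, which covers all $A_\alpha$ with $\alpha\ge2$, the remainder is $o(1/n)$ uniformly in $m$ and $\rho$.

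*Proof.* By (5) and (2), the bias is at most $CK^{-\beta}\int y\le CK^{-\beta}$.

For the first-order term of (4), note that $\|H_1(q)\|_\rho^2$ is the variance of $\int2x\,r'(y)P$. By (5) and (2), this operator is within $CK^{-\beta}$ of $\nabla F_g(\rho)$ in Hilbert–Schmidt norm. The first term of (4) is therefore $V_g(\rho)/n+O(K^{-\beta}/n)$, and $K^{-\beta}/n\le K^{-2\beta}$.

For $j\ge2$, use the linearity of $H_j$ and apply Lemma 5 to each $h_\ell$:
$$\|H_j(q)\|_\rho\le C\,48^j\sum_{\ell\le L}2^{\ell(j-1-\beta)}\le C(L+1)K^{-1-\beta}(48K)^j.$$
By (7), these terms contribute at most $C(L+1)^2K^{-2-2\beta}n^{1/2}\le CK^{-2\beta}$ to the variance. Adding the squared bias and using (6) completes the proof. ∎

**Remark 1 (Comparison with Earlier Polynomial Estimators).** Estimating a polynomial approximant without bias is a classical method [11]–[14]. It has been combined with quantum U-statistics for the von Neumann entropy of the eigenvalues [15]. There the approximation is needed because the target is not smooth. Here $A_2$ is already a polynomial, and the approximation serves to remove its unbounded kernels. The logarithm in (6) is needed in this proof: degree $\sqrt n$ would only bound the squared bias by the order of the Cramér–Rao term.

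### C. The Local Minimax Converse

The estimator of Theorem 1 is biased, so the Cramér–Rao inequalities of [1] and [16] do not establish its optimality. We use the van Trees inequality [17]. For a smooth model with Fisher information $I(\theta)$, a $C^1$ target $\tau(\theta)$ and a prior density $\lambda$ vanishing at the ends of its interval, it bounds the Bayes mean squared error from below by
$$\frac{(\mathbb E_\lambda\tau')^2}{\mathbb E_\lambda I+I(\lambda)},$$
where $I(\lambda)$ is the Fisher information of the prior.

**Theorem 2 (Uniform Local Minimax Bound).** Let $g\in\mathcal G_1$. For all $m,n,\rho$ and every estimator $\hat F$,

$$\sup_{\|\sigma-\rho\|_1\le4n^{-1/3}}\mathbb E_\sigma\big(\hat F-F_g(\sigma)\big)^2\ge\frac{V_g(\rho)}n-\frac C{n^{4/3}}.$$

If $\rho$ is pure, the supremum may be restricted to pure states. The bound also holds if any fixed subset of the $n$ copies is replaced by copies of $\bar\sigma$.

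*Proof.* Let $B=\nabla F_g(\rho)$, so that $\|B\|_\infty\le2$, and write $V=V_g(\rho)$. Consider
$$\rho_\theta=\frac{e^{\theta B/2}\rho\,e^{\theta B/2}}{\mathrm{Tr}[\rho e^{\theta B}]}.$$
This family has symmetric logarithmic derivative $B-\mathrm{Tr}[\rho_\theta B]\,\mathbb I$. Hence $\|\dot\rho_\theta\|_1\le4$, and the quantum Fisher information is $\mathrm{Var}_{\rho_\theta}(B)=V+O(|\theta|)$. The family $\bar\rho_\theta$ has the same information. By [18], any measurement on the $n$ copies has Fisher information at most $n(V+C|\theta|)$.

The map $t\mapsto2tg'(t^2)$ is $6$-Lipschitz on $[-1,1]$. So (2) gives $\|\nabla F_g(\rho_\theta)-B\|_{\mathrm{HS}}\le24|\theta|$, and
$$\frac d{d\theta}F_g(\rho_\theta)=\mathrm{Tr}[\dot\rho_\theta B]+O(|\theta|)=V+O(|\theta|).$$
All these constants are absolute.

Take $\delta=n^{-1/3}$ and the prior $\delta^{-1}\cos^2(\pi\theta/2\delta)$ on $[-\delta,\delta]$. Its information is $\pi^2/\delta^2=\pi^2n\delta$. With $\gamma=C\delta$, the Bayes risk is at least
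$$\frac{(V-\gamma)_+^2}{n(V+\gamma)}\ge\frac{V-3\gamma}n .$$
Finally, $\rho_\theta$ is pure whenever $\rho$ is. ∎

Define the minimax risk over all system sizes and the worst-case Cramér–Rao bound by
$$R_n(\alpha):=\sup_m\inf_{\hat A}\sup_\rho\mathbb E_\rho\big(\hat A-A_\alpha(\rho)\big)^2,\qquad V_\alpha^*:=\sup_{m,\rho}\mathrm{Var}_\rho\big(\nabla A_\alpha(\rho)\big).$$

**Corollary 1 (Exact Minimax Constant).** For real $\alpha\ge2$, we have $0<V_\alpha^*<\infty$ and $nR_n(\alpha)=V_\alpha^*+O(1/\log n)$. For integer $\alpha\ge2$,

$$V_\alpha^*=\alpha\Big(1-\frac1{4\alpha}\Big)^{4\alpha-1},$$

and the same asymptotic risk holds when the state is promised to be pure.

*Proof.* The expansion of $R_n$, and its analogue for pure states, follow from Theorems 1 and 2. Write $\nabla A_\alpha=2\alpha G$ with $G=\int xy^{\alpha-1}P$. Then $\mathrm{Tr}[\rho G]=A_\alpha=:c^{2\alpha}$, with $c\in[0,1]$.

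Let $\alpha$ be an integer, and let $\sigma$ be a state with coefficients $x'$. Then $\mathrm{Tr}[\sigma G]=\int(xx')\,y^{\alpha-1}$. By (3), this is the value at $0$ of a convolution of nonnegative functions, so it is nonnegative. By Hölder's inequality it is at most $c^{2\alpha-1}A_\alpha(\sigma)^{1/2\alpha}\le c^{2\alpha-1}$. Thus $0\le G\le c^{2\alpha-1}\mathbb I$, and

$$\mathrm{Var}_\rho(\nabla A_\alpha)\le4\alpha^2c^{4\alpha-1}(1-c).\tag{8}$$

The right side is largest at $c=1-\frac1{4\alpha}$, where it has the stated value.

Conversely, fix any real $\alpha\ge2$ and $c\in(0,1)$. Let $\psi=\sqrt c\,|0^m\rangle+\sqrt{1-c}\,|\zeta\rangle$, where $\zeta$ is a Haar-random unit vector orthogonal to $|0^m\rangle$. By Lévy's lemma and a union bound, with high probability all amplitudes of $\zeta$ and all its nonidentity Pauli expectations are $o(1)$ as $m\to\infty$. Then, uniformly in $a\ne0$, we have $x=c+o(1)$ on the $Z$-strings and $x=o(1)$ elsewhere.

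The $Z$-strings have measure $1$, the point $a=0$ has measure $1/d$, and $\int y=1$. So (2) gives
$$\big\|G-c^{2\alpha-1}|0^m\rangle\langle0^m|\big\|_{\mathrm{HS}}\to0 .$$
The variance therefore tends to the right side of (8). ∎

## IV. Estimation from Bell Samples

A Bell sample [19] is the outcome $b$ of measuring $\rho^{\otimes2}$ in the basis $(P_b\otimes\mathbb I)|\Phi\rangle$, where $|\Phi\rangle=d^{-1/2}\sum_u|uu\rangle$. On this basis vector, $P_a\otimes P_a$ has eigenvalue
$$\xi_a(b):=s(a)\chi(a,b).$$
A one-qubit check and tensorization give $\hat s=s$. With $z:=\hat y$, it follows that

$$\mathbb E\,\xi_a(b)=y(a),\qquad\mathbb E\,s(a+b)=z(a).\tag{9}$$

### A. The Optimal Rate from Two-Copy Measurements

**Theorem 3 (Bell-Sample U-Statistic).** Let $g\in\mathcal G_1$, and let $b_1,\dots,b_N$ be independent Bell samples. Take $r(t)=\sum_kr_kt^k$ from Lemma 6, with $N$ in place of $n$ in (6). Then

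$$\hat F=\sum_{k\text{ odd}}r_k\binom Nk^{-1}\sum_{|\Lambda|=k}s\Big(\sum_{i\in\Lambda}b_i\Big)$$

has mean squared error at most $C/N$, for all $m$ and all $\rho$.

*Proof.* For odd $k$,
$$\int\prod_{i\le k}\xi_a(b_i)=s(b_1+\dots+b_k).$$
This is the kernel used in [5]. So $\hat F$ is the statistic of Section II with $(\xi,y,r)$ in place of $(P,x,q)$, and its mean is $\int r(y)$. The proof of Lemma 3 applies unchanged. Since $|\mathbb E\,\xi_a\xi_{a'}|=y(a+a')$, the bound of Lemma 2 holds for every $j\ge1$.

Let $h$ be odd, of degree at most $K'$, with $\|h\|_{[-2,2]}\le1$. Then $h^{(j)}(0)=0$ unless $j$ is odd, in which case the kernel above has modulus one. Lemma 4(a) gives
$$|h^{(j)}(y)-h^{(j)}(0)|^2\le2(4K')^j\cdot(4K')^{j+1}y .$$
Splitting as in Lemma 5, the $j$th Hoeffding projection has norm at most $4\sqrt{K'}(4K')^j$.

Summing over the pieces $h_\ell$, the $j$th projection for $r$ has norm at most $C4^j\sum_{\ell\le L}2^{\ell(j-3/2)}$. This is $O(1)$ for $j=1$ and at most $CK^{-3/2}(4K)^j$ for $j\ge2$. By (7), the variance is at most $C/N+CK^{-3}N^{1/4}\le C/N$. The squared bias is at most $CK^{-2}\le C/N$. ∎

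### B. Domination by the Bell Difference Distribution

The sum of two independent Bell samples is a Bell difference sample [9], [20]. By (9), its density with respect to $\int$ is
$$D:=\widehat{y^2}=z*z,\qquad\text{and}\qquad D(0)=A_2 .$$
We can sample from $D$, and by (9) we can estimate $y$ and $z$ at any given point. The next two lemmas show that $y$ and $z$ are dominated by a multiple of $D$ outside a set that contributes little.

Put $v:=(y+z)/2$. By (2) and (3), and since $\int z=y(0)=1$, we have
$$\hat v=v,\qquad0\le v\le1,\qquad\int v\le1 .$$

**Lemma 7 (Convolution Bound).** For every state, $v*v\le D$ pointwise.

*Proof.* See Appendix B. For pure states $y=z$, and equality holds. ∎

**Lemma 8 (Approximate Domination).** For any set $E\subseteq\mathbb F_2^{2m}$, the function $\eta=v1_E$ satisfies

$$\|\eta\|^4\le\int(\eta*\eta)\,v\le\int\eta D.\tag{10}$$

If $E=\{v>\mu D\}$ with $\mu\ge1$, then $\|\eta\|^2\le1/\mu$. Moreover, every real $f$ with $|f|\le2v$ satisfies

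$$\int D\,\big(\widehat{f1_E}\big)^2\le\frac8{\mu^2}.\tag{11}$$

*Proof.* We have $\|\eta\|^2=\int\eta v=\int\hat\eta v$. The Cauchy–Schwarz inequality, Plancherel's identity and Lemma 7 then give
$$\|\eta\|^4\le\int\hat\eta^2v=\int(\eta*\eta)\,v=\int\eta\,(\eta*v)\le\int\eta\,(v*v)\le\int\eta D .$$

For $E=\{v>\mu D\}$, the right side is at most $\|\eta\|^2/\mu$. Hence $\|\eta\|^2\le1/\mu$ and $\int(\eta*\eta)v\le\mu^{-2}$. By Plancherel's identity, the left side of (11) equals $\int y^2\,(f1_E*f1_E)$. Since $y^2\le2v$ and $|f1_E|\le2\eta$, this is at most $8\int(\eta*\eta)v$. ∎

### C. A Polynomial-Time Estimator

Fix an integer $\mu\ge1$, and let $N=\mu^3+1$.

1. Draw independent Bell difference samples $a_1,\dots,a_N$.
2. Form the symmetric matrix $W$ with $W_{ii}=0$ and $W_{ij}=\chi(a_i,a_j)/(N-1)$ for $i\ne j$.
3. From $N$ further Bell samples, form the empirical means $Y(a)$ and $Z(a)$ of the two variables in (9).
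4. For $c\in\mathbb F_2^{2m}$, put $\mathbf Y=(Y(a_i))_i$ and $\mathbf Z=(Z(a_i+c))_i$, and output
$$\hat D(c):=\frac1N\,\mathbf Z^TW\big(W^2+\mu^{-3}\mathbb I\big)^{-1}\mathbf Y .$$

The last step is a Tikhonov-regularized inversion of a sampled kernel, in the spirit of the Nyström method [21]. Here the kernel $\chi$ is indefinite.

**Theorem 4 (Polynomial-Time Estimation).** The following hold for all $m$ and all states $\rho$.

(a) For every $c$, $\mathbb E|\hat D(c)-D(c)|\le23\mu^{-1/2}$. In particular, $O(\varepsilon^{-6})$ Bell samples estimate $A_2$ with mean absolute error $\varepsilon$.

(b) For $g\in\mathcal G_\beta$ and $0<\varepsilon\le1/2$, $\varepsilon^{-O(1/\beta)}$ Bell samples estimate $F_g$ with mean absolute error $\varepsilon$.

Both estimators use $O(mN^2+N^3)$ arithmetic operations, where the number of samples is $O(N)$. Part (b) also uses $g'(0)$ and $N$ evaluations of $g$.

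*Proof.* (a) Let $f=\chi(\cdot,c)\,y$ and $f'=z$. Both are bounded in modulus by $2v$, and
$$\hat f=z(\cdot+c),\qquad\hat f'=y,\qquad\int fy=D(c).$$
With $E=\{v>\mu D\}$, define $w=f1_{E^c}/D$ and $w'=f'1_{E^c}/D$, taking both to be zero where $D=0$. Then $wD=f1_{E^c}$ and $\int w^2D\le2\mu\int|f|\le2\mu$. The same holds for $w'$ and $f'$.

Equip $\mathbb R^N$ with the inner product $\langle\mathbf u,\mathbf u'\rangle=N^{-1}\sum_iu_iu_i'$. Let $\mathbf w=(w(a_i))_i$ and $\mathbf w'=(w'(a_i))_i$, and define the residuals
$$\mathbf e=\mathbf Z-W\mathbf w,\qquad\mathbf e'=\mathbf Y-W\mathbf w'.$$
Given $a_i$, the entry $(W\mathbf w)_i$ has mean $\widehat{f1_{E^c}}(a_i)$ and variance at most $2\mu/(N-1)$. The entry $Z(a_i+c)$ is conditionally independent of it, with mean $\hat f(a_i)$ and variance at most $1/N$. By (11), and by the same argument for the primed quantities,

$$\mathbb E\|\mathbf e\|^2,\ \mathbb E\|\mathbf e'\|^2\le\frac{11}{\mu^2},\qquad\mathbb E\|\mathbf w\|^2,\ \mathbb E\|\mathbf w'\|^2\le2\mu.\tag{12}$$

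Put $\lambda=\mu^{-3/2}$ and $\Gamma=W(W^2+\lambda^2\mathbb I)^{-1}$. Substituting $\mathbf Z=W\mathbf w+\mathbf e$ and $\mathbf Y=W\mathbf w'+\mathbf e'$ gives
$$\hat D(c)-\langle\mathbf w,\mathbf Y\rangle=\langle\mathbf w,(W^2\Gamma-W)\mathbf w'\rangle+\langle\mathbf w,(W\Gamma-\mathbb I)\mathbf e'\rangle+\langle\mathbf e,W\Gamma\mathbf w'\rangle+\langle\mathbf e,\Gamma\mathbf e'\rangle .$$
By the spectral theorem, the four matrices have norms at most $\lambda/2$, $1$, $1$ and $1/(2\lambda)$. By (12) and the Cauchy–Schwarz inequality, the expected absolute value is at most
$$\Big(1+2\sqrt{22}+\tfrac{11}2\Big)\mu^{-1/2}\le16\mu^{-1/2}.$$

It remains to compare $\langle\mathbf w,\mathbf Y\rangle$ with $D(c)$. Replacing $Y$ by $y$ changes it by at most $\sqrt{2\mu/N}$ in expectation. The resulting average has mean $\int_{E^c}fy$ and standard deviation at most $\sqrt{2\mu/N}$. Lemma 8 gives $|\int_Efy|\le4\|\eta\|^2\le4/\mu$. These three errors total at most $7/\mu$, which proves (a).

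(b) Write $g(t)=g'(0)t+g_1(t)$. Then $g_1$ is $1$-Lipschitz and $|g_1(t)|\le t^{1+\beta}$. The linear part contributes $g'(0)z(0)$, which we estimate by $g'(0)Z(0)$.

For $0<\tau<1$, define $\Psi(t,u)=g_1(t)/\max(u,\tau)$. Applying (10) with $E=\{D<\tau\}$ gives $\|\eta\|^4\le\tau$, so $\int_Ey^2\le4\sqrt\tau$. By Hölder's inequality,
$$\Big|\int D\,\Psi(y,D)-\int g_1(y)\Big|\le\int_Ey^{1+\beta}\le(4\sqrt\tau)^\beta .$$

Draw fresh Bell difference samples $c_1,\dots,c_N$. Estimate $\int D\,\Psi(y,D)$ by the average of $\Psi(Y(c_i),\hat D(c_i))$, with $Y$ clipped to $[0,1]$. The function $\Psi$ is bounded by $\tau^{-1}$, and its Lipschitz constants in $t$ and $u$ are $\tau^{-1}$ and $\tau^{-2}$. By (a), the total mean absolute error is at most
$$(4\sqrt\tau)^\beta+23\tau^{-2}\mu^{-1/2}+3\tau^{-1}N^{-1/2}.$$
Choose $\tau=(\varepsilon/2)^{2/\beta}/16$, and take $\mu$ to be a sufficiently large constant multiple of $\varepsilon^{-2}\tau^{-4}$.

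The operation count comes from $O(N^2)$ evaluations of $\chi$ and $s$, and one $N\times N$ linear system. ∎

**Corollary 2 (Efficient Measurement of Stabilizer Entropies).** Fix $\alpha>1$. Under the promise $M_\alpha(\rho)\le M$, Bell sampling estimates $M_\alpha(\rho)$ within $\varepsilon\in(0,1)$, with probability at least $2/3$, in time $m\cdot\mathrm{poly}(e^M/\varepsilon)$.

*Proof.* The promise gives $A_\alpha\ge e^{-(\alpha-1)M}$. Apply Theorem 4 with error a small constant multiple of $\varepsilon e^{-(\alpha-1)M}$, and use Markov's inequality. ∎

## V. The von Neumann Stabilizer Entropy

Let $\phi(t)=-t\log t$ and $M_1(\rho):=\int\phi(y)$. For pure states this is the limit of $M_\alpha$ as $\alpha\to1$.

We use two classical facts [14]; see also [13], [22].

- The best polynomial approximation of degree $K$ to $\phi$ on $[0,1]$ has error $O(K^{-2})$.
- There is $c_1>0$ such that, for large $k$, every estimator of the Shannon entropy on $k$ letters from at most $k/\log k$ samples has worst-case mean squared error at least $c_1$.

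**Theorem 5 (Copy Complexity at Order One).**

(a) For all $m$ and $n\ge2$, a quantum U-statistic estimates $M_1$ on all states with mean squared error at most
$$C\left(\frac{4^m}{(n\log n)^2}+\frac{m^2}n\right).$$

(b) There is $c>0$ such that, for large $m$ and $n\le c2^m/m$, every estimator has mean squared error at least $c$ on some pure state.

Consequently, $\Theta(2^m/m)$ copies are necessary and sufficient for any sufficiently small fixed root-mean-square error.

*Proof.* (a) Let $u(t)=\phi(t^2)$. The first fact, after rescaling, gives polynomials $p_\ell$ of degree at most $2^\ell$ with $\|u-p_\ell\|_{[-2,2]}\le C4^{-\ell}$. Take $q=p_L$, with $K=2^L$ as in (6). Applying Lemma 4(a) to the successive differences of the $p_\ell$ yields
$$\|u'-q'\|_{[-1,1]}\le C/K,\qquad\|q^{(j)}\|_{[-1,1]}\le C(L+1)K^{-2}(4K)^j\quad(j\ge2).$$

The measure has mass $d$, so the bias of $T_q$ is at most $CdK^{-2}$. Splitting at $y=d^{-2}$ shows that
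$$\|u'(x)\|^2=4\int y(1+\log y)^2\le Cm^2 .$$
Lemmas 2 and 3, with (7), now give
$$\mathrm{Var}(T_q)\le\frac{Cm^2}n+\frac{Cd}{nK^2}+\frac{Cd(L+1)^2n^{1/4}}{K^4}.$$
The last two terms are at most $CdK^{-2}n^{-1/2}\le C(d^2K^{-4}+1/n)$. This proves (a).

(b) Let $p$ be a distribution on $\{0,1\}^{m-1}$, with Shannon entropy $S(p)$. Choose independent uniform phases $\theta_u$, and define
$$|\zeta\rangle=\sum_u\sqrt{p_u}\,e^{i\theta_u}|u\rangle,\qquad\psi=\frac{|0\rangle|0^{m-1}\rangle+|1\rangle|\zeta\rangle}{\sqrt2},\qquad\psi'=|1\rangle|\zeta\rangle .$$

Let $Q$ be a Pauli string on $m-1$ qubits with $X$-part $u$, and put $t_Q=\langle\zeta|Q|\zeta\rangle$. In the state $\psi$, the squared expectations of $X\otimes Q$ and $Y\otimes Q$ are $p_u\cos^2\theta_u$ and $p_u\sin^2\theta_u$, in some order. The expectations of $\mathbb I\otimes Q$ and $Z\otimes Q$ are $(1_{u=0}\pm t_Q)/2$. Summing over $Q$ gives

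$$M_1(\psi)=\frac{S(p)}2+\frac{M_1(\psi')}4+\frac{\log4}4+\frac12\sum_up_u\varphi(\theta_u)+\mathbb E_Q\,\kappa(t_Q).\tag{13}$$

In the last term, $Q$ is a uniformly random $Z$-string, and
$$\varphi(\theta)=\phi(\cos^2\theta)+\phi(\sin^2\theta),\qquad\kappa(t)=\frac12\sum_\pm\phi\Big(\frac{(1\pm t)^2}4\Big)-\phi\Big(\frac{t^2}4\Big).$$
The function $\varphi$ is bounded, $\kappa$ is Lipschitz on $[-1,1]$, and $\mathbb E_Qt_Q^2=\sum_up_u^2$. Hence the last two terms of (13) equal an absolute constant, up to an error whose mean square over the phases is at most $C\sum_up_u^2$.

Next, the phase average of $n$ copies of $\psi$ together with $n$ copies of $\psi'$ can be prepared from $2n$ samples of $p$. To see this, group the computational basis strings by the histogram $(k_u)$ of registers equal to $|1\rangle|u\rangle$. Each component is $\prod_u(\sqrt{p_u}e^{i\theta_u})^{k_u}$ times a vector that does not depend on $p$ or $\theta$. Averaging over the phases removes the cross terms. What remains is a mixture of known states, with $(k_u)$ distributed as the histogram of $n+\mathrm{Bin}(n,\frac12)$ samples of $p$.

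Suppose an estimator of $M_1$ has mean squared error at most $R$ on pure states. Apply it to both halves of this mixture and solve (13) for $S(p)$. This estimates $S(p)$ from $2n$ classical samples, with mean squared error at most $C(R+\sum_up_u^2)$.

Finally, let $p$ be the product of an arbitrary distribution on $k=2^{m-1-j}$ letters and the uniform distribution on $j$ bits. This adds the known amount $j\log2$ to the entropy and ensures $\sum_up_u^2\le2^{-j}$. Fix $j$ so that $C2^{-j}\le c_1/2$. The second fact then forces $R\ge c_1/(2C)$ whenever $2n\le k/\log k$. ∎

## VI. Conclusion

For stabilizer purities of order at least two, the gradient variance identified in [1] is the exact leading term of the local minimax risk, however many qubits the state has. At even orders, the unique unbiased observable misses it by an exponential margin, and a bias of order $(n\log n)^{-1/2}$ recovers it. Conjugate copies do not improve the leading term. Every fixed order above one can be estimated in polynomial time from Bell samples, while order one needs $\Theta(2^m/m)$ copies.

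Two questions remain open. We do not know the minimax rate for $1<\alpha<2$, where Theorem 1 gives mean squared error $O((n\log n)^{1-\alpha})$. We also do not know whether the optimal number of copies and polynomial running time can be achieved together at $\alpha=2$.

## Appendix A. Proof of Lemma 4

(a) We may assume $j\le K$. The function $h(2\cos\theta)$ is a trigonometric polynomial of degree at most $K$, bounded by $1$ for real $\theta$. It is therefore bounded by $e^{K|\mathrm{Im}\,\theta|}$ for complex $\theta$.

On the disc $|w|\le3/2$, the derivative of $\arccos(w/2)$ has modulus less than $1$. Hence $|h(w)|\le e^{K\varrho}$ whenever $|w-t|\le\varrho\le1/2$ and $t\in[-1,1]$. Cauchy's estimate with $\varrho=j/(2K)$ gives
$$|h^{(j)}(t)|\le j!\,(2K/j)^je^{j/2}\le(4K)^j .$$

(b) The chain rule gives
$$q^{(j)}(t)=\sum_{j/2\le k\le j}c_{jk}\,(2t)^{2k-j}h^{(k)}(t^2),\qquad c_{jk}=\binom jk\frac{k!}{(2k-j)!}.$$
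Only terms with $k\le K$ are nonzero, and for these $c_{jk}\le2^jK^{j-k}$. By (a), each term has modulus at most $(16K)^j|t|^{2k-j}$.

There are at most $j$ terms with $2k>j$. Each vanishes at $0$ and is at most $(16K)^j|t|$. The only other possible term has $2k=j$, and its value at $0$ is at most $(16K)^j$. For this term,
$$c_{jk}=\frac{(2k)!}{k!}\le k2^kK^{k-1}.$$
By (a), it differs from its value at $0$ by at most
$$k2^kK^{k-1}(4K)^{k+1}t^2\le(16K)^j|t|.$$
Adding these bounds proves (b). ∎

## Appendix B. Proof of Lemma 7

Since $\Omega_4\ge0$, the expression
$$\langle\!\langle A,B\rangle\!\rangle:=\mathrm{Tr}[\rho^{\otimes4}A^\dagger\Omega_4B]$$
is a positive semidefinite sesquilinear form. Fix $b$. Let $R_i$ denote $P_b$ acting on copy $i$, and let $\mathbb S$ swap copies $3$ and $4$. Since $\mathbb S$ commutes with $\rho^{\otimes4}$, each of $R_4$, $R_3$ and $R_3\mathbb S$ has squared seminorm
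$$\int\chi(\cdot,b)\,x^4=D(b).$$

The operators $P_aP_b$ and $P_bP_a$ are $P_{a+b}$ multiplied by conjugate phases. Expanding $\Omega_4$ and using (3), we obtain
$$\langle\!\langle R_4,R_3\rangle\!\rangle=\int y(a)\,\mathrm{Tr}[\rho P_aP_b]\,\mathrm{Tr}[\rho P_bP_a]=(y*y)(b),$$
$$\langle\!\langle R_4,R_3\mathbb S\rangle\!\rangle=\int y(a)\,\mathrm{Tr}[\rho P_aP_b\,\rho P_bP_a]=(y*z)(b).$$
The Cauchy–Schwarz inequality gives $y*y\le D$ and $y*z\le D$. Since $z*z=D$,
$$v*v=\tfrac14\,(y*y+2\,y*z+z*z)\le D.\qquad∎$$
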